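# On the exact localizable region of the mixed SDP-SOCP method for acoustic source localization

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixed SDP-SOCP relaxation of Gao, Yiu, Nordholm and Ye estimates a source position from time differences of arrival (TDOAs). Its localizable region is the set of sources that it recovers from exact TDOAs. This region was characterized for three microphones in the plane, under additional assumptions. We determine it for any number of microphones in any dimension $d\ge2$, assuming only that they do not lie in a hyperplane. Membership is decided by a linear program, and by $d$ explicit inequalities when there are $d+1$ microphones. The region is also the set of all possible outputs of the relaxation, even for noisy data. It lies within $(\sqrt{5+4\sqrt2}-1)/2\approx1.132$ array radii of the centroid, and this constant is attained.

To pass this barrier, we embed the relaxation in a family of weighted second order cone programs and find the exact weight at which each source becomes localizable. The weight is finite whenever the source is determined by its TDOAs and the TDOA map has full rank there. For almost every array of at least $2d+2$ microphones, one weight serves all sources in a prescribed large ball about the array. The worst-case error over that ball, under small bounded noise, is optimal up to a factor depending only on the array.

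## I. Introduction

Locating a sound source with a microphone array is a basic task in speech acquisition and acoustic monitoring. Since the emission time is unknown, the array measures only differences of arrival times. Each difference confines the source to a sheet of a hyperboloid, and the resulting system of equations is nonconvex.

Convex relaxation replaces this system by a problem that can be solved globally. Semidefinite programming (SDP) was applied to sensor networks in [2] and to TDOA localization in [3], [4]. Second order cone programming (SOCP) is cheaper, but it has the convex hull limitation analysed by Tseng [5]. Gao, Yiu, Nordholm and Ye [1] combined the two relaxations and showed that the mixed model recovers some sources outside the convex hull of the array. The mixed approach was later applied to the inverse problem of locating arrays from known sources [6].

The characterization theorem [1, Theorem 3] is the closest earlier result. It concerns three microphones $(a,0)$, $(b,0)$, $(0,c)$, where $a\le0<b$ and $c<0$, and a source in front of the first two. It assumes that $-c\ge|a+b|$ and that the first coordinate of the *computed solution* lies in $[a,b]$. For an explicit function $\Psi$ of the source, it shows that $\Psi>0$ is sufficient for exactness and that $\Psi\ge0$ is necessary.

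We remove these restrictions and then enlarge the region. The results hold for arrays in $\mathbb R^d$, $d\ge2$, that do not lie in a hyperplane.

1. We give a necessary and sufficient condition for exactness at every source, boundary points included (Theorem 2). For $d+1$ microphones it has a closed form (Theorem 3). A general triangle requires a second inequality besides $\Psi\ge0$.
2. Every output of the mixed model lies in its localizable region (Theorem 4). We find the largest possible radius of this region (Theorem 5).
3. The SOCP model and the mixed model are the members $\omega=0$ and $\omega=1$ of one weighted family. Theorem 2 gives the exact threshold weight of each source, and Theorem 6 says when it is finite. For almost every array with at least $2d+2$ microphones, the radius of the region grows like $\sqrt\omega$ (Theorem 7). Above the threshold, the error is at most linear in the noise (Theorem 8).

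Several ingredients are classical. Differences of squared range equations are linear. This fact underlies the algebraic solvers [7], [8], [9] and the correction step of [1, Section IV], which already solve the noiseless equations. The exactness of nonsmooth penalties is a standard subject [10]. Penalty terms have been used to tighten localization relaxations [3] and to counter the convex hull limitation [11]. Uniqueness and singularity of the TDOA equations were studied by Compagnoni et al. [12] and by Boutin and Kemper [9]. The latter proved that almost every array of at least $2d+2$ sensors determines every source. Our contribution is the exact description of what the relaxations recover.

Section II introduces the models. Section III determines the localizable region, and Section IV treats larger weights and noise. Section V gives examples, one of which shows that adding a microphone can destroy exactness. The longer proofs are collected in the appendix.

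## II. Formulation and convex relaxation models

Let $A=\{a_1,\dots,a_m\}\subset\mathbb R^d$, $d\ge2$, consist of distinct points that do not lie in a hyperplane. Unless stated otherwise, the origin is the centroid, so $\sum_i a_i=0$. The *array radius* is $R=\max_i\|a_i\|$. Let $R_0>0$ be the radius of the largest ball about the origin contained in $\operatorname{conv}A$. Then

$$\max_i a_i\cdot h\ge R_0\|h\|\qquad(h\in\mathbb R^d).\tag{1}$$

For $x\in\mathbb R^m$, write

$$\bar x=\frac1m\sum_i x_i,\qquad \Gamma(x)=\max_i x_i-\bar x .$$

The function $\Gamma$ is nonnegative, subadditive and positively homogeneous. It vanishes exactly on constant vectors, and $\Gamma(x)\le\max_i x_i$ when $x\ge0$.

For $s\in\mathbb R^d$, put $r_i=r_i(s)=\|s-a_i\|$. If $s\notin A$, put $u_i=(s-a_i)/r_i$. Convexity and the Cauchy–Schwarz inequality give

$$\|s\|\le\bar r(s)\le\sqrt{\|s\|^2+R^2}.\tag{2}$$

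Let $c_0$ be the speed of sound and let $\hat\tau_{ij}$ be the measured delays. The models of [1] contain the equations $\beta_i-\beta_j=c_0\hat\tau_{ij}$. They are therefore feasible only if

$$c_0\hat\tau_{ij}=\delta_i-\delta_j\quad\text{for some }\delta\in\mathbb R^m\text{ with }\bar\delta=0.$$

We call any $\delta$ with $\bar\delta=0$ a *data vector*. Delays measured against one reference microphone always define such a vector, whatever the noise. The *exact data* of a source $s$ are $\delta_i(s)=r_i(s)-\bar r(s)$. They satisfy $|\delta_i(s)|\le2R$.

### A. SOCP and Mixed SDP-SOCP Relaxation Models

The SOCP model [1, (9)] minimizes $\sum_i\beta_i$ subject to $\beta_i-\beta_j=\delta_i-\delta_j$ and $\|s-a_i\|\le\beta_i$. The mixed model, in its algebraic form [1, (16)], is

$$\begin{cases}\min&\sum_i\alpha_i\\ \text{s.t.}&\beta_i-\beta_j=\delta_i-\delta_j,\\ &\|s-a_i\|^2+y-\|s\|^2=\alpha_i,\\ &y\ge\|s\|^2,\quad\alpha_i\ge\beta_i^2,\quad\beta_i\ge\|s-a_i\|,\qquad i,j=1,\dots,m.\end{cases}\tag{3}$$

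### B. Weighted Relaxation Model

Write $\beta_i=t+\delta_i$, and define the gaps

$$\pi_i(s,t)=(t+\delta_i)^2-\|s-a_i\|^2 .$$

For a weight $\omega\ge0$, consider

$$\begin{cases}\min&F_\omega(s,t)=t^2+\omega\,\Gamma(\pi(s,t))\\ \text{s.t.}&\|s-a_i\|\le t+\delta_i,\qquad i=1,\dots,m.\end{cases}\tag{4}$$

Expanding the squares gives

$$\pi_i-\bar\pi=2(\delta_it+a_i\cdot s)+(\text{a term independent of }s,t).\tag{5}$$

Thus $F_\omega$ is the maximum of the convex functions $f_i=t^2+\omega(\pi_i-\bar\pi)$, and (4) can be written as a second order cone program.

By (2), every feasible point satisfies $t\ge\bar r(s)\ge\|s\|$. In particular, $\omega=0$ gives the SOCP model. The feasible set is nonempty and closed and $F_\omega\ge t^2$, so an optimal solution exists. All optimal solutions have the same $t$, because $t^2$ is strictly convex.

## III. Speaker localizable region

### A. A Representation Theorem

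**Theorem 1 (Representation theorem).** *For any data vector, the optimal solutions of (3) correspond to those of (4) with $\omega=1$, through*

$$\beta_i=t+\delta_i,\qquad y=\|s\|^2+\max_i\pi_i(s,t).$$

*For $0\le\omega\le1$, the optimal solution of (4) is unique.*

*Proof.* Put $\zeta=y-\|s\|^2$. The cone constraints imply $\pi_i\ge0$, so the other inequalities in (3) reduce to $\zeta\ge\max_i\pi_i$. Moreover,

$$\frac1m\sum_i\alpha_i=t^2+\frac1m\sum_i\delta_i^2-\bar\pi+\zeta .$$

Minimizing over $\zeta$ proves the first assertion.

Suppose that $(s,t)$ and $(s',t)$ are distinct optimal solutions. Their midpoint is optimal. It satisfies every cone constraint strictly, because Euclidean balls are strictly convex. Hence $t+\delta_i>0$ for all $i$, and $t>0$. For $0\le\omega\le1$,

$$\partial f_i/\partial t=2\big[(1-\omega)t+\omega(t+\delta_i)\big]>0.$$

A small decrease of $t$ at the midpoint is therefore feasible and lowers $F_\omega$, a contradiction. $\square$

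The *localizable region* $L_\omega$ is the set of $s$ for which $(s,\bar r(s))$ is optimal in (4) with data $\delta(s)$. By Theorem 1, $L_1$ is the localizable region of the mixed model.

For exact data we have $\pi(s,\bar r)=0$, so (5) gives

$$F_\omega(s+h,\bar r+\mu)=\bar r^2+\mu^2+2\big(\bar r\mu+\omega H(h,\mu)\big),\tag{6}$$

where

$$H(h,\mu)=\max_i\big(\delta_i(s)\mu+a_i\cdot h\big)\ge0 .$$

**Lemma 1.** *If $s\in L_\omega$, then $(s,\bar r)$ is the only optimal solution for the data $\delta(s)$.*

*Proof.* Theorem 1 covers $\omega=0$. Let $\omega>0$. An optimal point $(s+h,\bar r+\mu)$ has $\mu=0$. Then $H(h,0)=0$ by (6), and $h=0$ by (1). $\square$

### B. A Characterization Theorem

For $s,g\in\mathbb R^d$, put

$$x_i(s,g)=(s-a_i)\cdot g-r_i(s).$$

Then

$$x_i-\bar x=\bar r-r_i-a_i\cdot g.\tag{7}$$

Call $g$ *admissible at $s$* if $x_i(s,g)>0$ for all $i$. Define

$$\kappa(s)=\inf\{\Gamma(x(s,g)):g\text{ is admissible at }s\},\qquad \omega^*(s)=\frac{\bar r(s)}{\kappa(s)}\in[0,\infty],\tag{8}$$

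with $\inf\emptyset=\infty$.

By separation and scaling, an admissible $g$ exists if and only if $s\notin\operatorname{conv}A$. If $s\notin A$, the identity $x_i(s,(1+\eta)g)=(1+\eta)x_i(s,g)+\eta r_i$ lets us replace $x_i>0$ by $x_i\ge0$ in (8). Then $\kappa(s)$ is the value of a linear program in $d+1$ variables, and it is attained when finite.

By (7) and (8), $\omega<\omega^*(s)$ holds if and only if some admissible $g$ satisfies

$$(1-\omega)\bar r+\omega(r_i+a_i\cdot g)>0,\qquad i=1,\dots,m.\tag{9}$$

**Lemma 2.** *Let $(s,t)$ be feasible in (4) for a data vector $\delta$. Suppose that $g$ is admissible at $s$ and that $t+\omega(\delta_i+a_i\cdot g)>0$ for all $i$. Then $(s,t)$ is not optimal.*

*Proof.* Admissibility gives $s\notin A$ and $u_i\cdot g>1$. Hence, for small $\eta>0$,

$$r_i(s-\eta g)<r_i(s)-\eta\le t-\eta+\delta_i .$$

So $(s-\eta g,t-\eta)$ is feasible. By (5), the derivative of $f_i$ along this path at $\eta=0$ is $-2[t+\omega(\delta_i+a_i\cdot g)]<0$. Every $f_i$ decreases, and therefore so does $F_\omega$. $\square$

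**Theorem 2 (Characterization theorem).** *For every $\omega\ge0$,*

$$L_\omega=\{s\in\mathbb R^d:\omega^*(s)\le\omega\}.$$

*In particular, the following are equivalent.*

*(a) The mixed model (3) with exact data returns the source $s$.*

*(b) No $g\in\mathbb R^d$ satisfies*

$$-a_i\cdot g<r_i<(s-a_i)\cdot g,\qquad i=1,\dots,m.\tag{10}$$

*(c) Either $s\in A$, or the centroid of the array lies in $\operatorname{conv}\{a_i+r_iu_j:1\le i,j\le m\}$.*

*Proof.* See the appendix. $\square$

Thus $L_0=\operatorname{conv}A$, and the regions increase with $\omega$. Helly's theorem, applied to the $m$ convex sets in (10), gives the following reduction to subarrays.

**Corollary 1.** *A source lies in $L_1$ if and only if some $d+1$ of the double inequalities (10) have no common solution. Here the origin remains the centroid of the whole array.*

For a simplex, the linear program can be solved explicitly.

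**Theorem 3.** *Let $m=d+1$, and write $s=\sum_i\sigma_ia_i$ with $\sum_i\sigma_i=1$. Put*

$$\Lambda=\sum_i\sigma_ir_i,\qquad N=\sum_ir_i,$$

*and let $S_k$ be the sum of the $k$ smallest $\sigma_i$. Then $s\in L_\omega$ if and only if*

$$\omega(d+1-k)\Lambda+NS_k\ge0,\qquad k=1,\dots,d.\tag{11}$$

*For $s\notin\operatorname{conv}A$, the threshold is infinite if $\Lambda\le0$, and otherwise*

$$\omega^*(s)=\frac N\Lambda\,\max_{1\le k\le d}\frac{-S_k}{d+1-k}.\tag{12}$$

*Proof.* See the appendix. $\square$

These formulas do not depend on the choice of origin.

**Corollary 2.** *For any three noncollinear microphones in the plane, the mixed model recovers $s$ from exact data if and only if*

$$2\Lambda+N\min_i\sigma_i\ge0\quad\text{and}\quad\Lambda+N\big(1-\max_i\sigma_i\big)\ge0.\tag{13}$$

**Remark 1.** Take $a_1=(a,0)$, $a_2=(b,0)$ and $a_3=(0,c)$, as in [1]. Direct expansion gives

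$$r_1^2-r_3^2+\frac{a(r_1^2-r_2^2)}{b-a}+ab+c^2=2c^2\sigma_3,$$

$$r_1^2-r_2^2+(b-a)^2=2(b-a)\big((b-a)\sigma_2-a\sigma_3\big).$$

Substituting these into the definition [1, (26)] yields

$$\Psi=2c^2\big[3\sigma_3r_3+2r_1-(\sigma_3+2\sigma_2)(r_1-r_2)\big]=2c^2(2\Lambda+N\sigma_3).$$

The sources treated in [1, Theorem 3] have $\sigma_1,\sigma_2>0>\sigma_3$. For them, the first inequality in (13) is exactly $\Psi\ge0$. Example 2 shows that the second inequality cannot be omitted for general triangles.

### C. Shape and Size of the Region

The next theorem extends the convex hull property of the SOCP model to the mixed model.

**Theorem 4.** *Let $0\le\omega\le1$. For every data vector, exact or not, the optimal position $\hat s$ of (4) lies in $L_\omega$. Thus $L_\omega$ is exactly the set of possible outputs. It is compact and contractible.*

*Proof.* See the appendix. $\square$

For $D>1$, define

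$$\phi(D)=D+1-\frac D{\sqrt{D^2-1}},\qquad W(D)=\frac{\sqrt{D^2+1}}{\sqrt{D^2+1}-\phi(D)}.$$

The denominator of $W$ equals $(\sqrt{D^2+1}-D)+(D/\sqrt{D^2-1}-1)$, which decreases strictly from $\infty$ to $0$. Hence $W$ increases strictly from $0$ to $\infty$, and $W(D)\sim2D^2$ as $D\to\infty$. Let $\rho=W^{-1}$, so that $\rho(\omega)\sim\sqrt{\omega/2}$.

The equation $W(D)=1$ means $\phi(D)=0$, which is equivalent to $(D^2+D-1)^2=2$. Therefore

$$\rho(1)=\frac{\sqrt{5+4\sqrt2}-1}2=1.1322\ldots$$

**Theorem 5.** *Let $\omega\ge1$. Every $s\in L_\omega$ satisfies $\|s\|\le\rho(\omega)R$. In each dimension $d\ge2$, no smaller constant is valid for all arrays. For $\omega=1$, equality is attained by an array of $2d+2$ microphones.*

*Proof.* See the appendix. $\square$

By Theorems 4 and 5, the mixed model misses a source $s$ by at least $\|s\|-\rho(1)R$. This holds for all data and for any number of microphones.

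## IV. Error correction by weighting

A source outside $L_1$ can be recovered by raising the weight to $\omega^*(s)$, provided this number is finite. There are only two obstructions. Both belong to the TDOA equations themselves, and they are the phenomena studied in [9], [12].

**Theorem 6.** *Let $s\notin A$. Then $\omega^*(s)=\infty$ if and only if at least one of the following holds.*

*(i) The Jacobian of the map $\delta(\cdot)$ at $s$ has rank less than $d$.*

*(ii) Some $s'$ satisfies $\delta(s')=\delta(s)$ and $\bar r(s')<\bar r(s)$.*

*Proof.* See the appendix. $\square$

This gives a correction scheme: solve (4) for $\omega=1,2,4,\dots$ until all cone constraints are active. Suppose that the data are exact, that they determine $s$, and that (i) fails. Then the scheme stops at the first weight that is at least $\omega^*(s)$, and it returns $s$.

For most arrays with enough microphones, the weight can be fixed in advance. Call the array *degenerate* if there are $g,p\in\mathbb R^d$ and $p_0\in\mathbb R$, with $\|g\|\ge1$, such that

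$$\|a_i\|^2-(g\cdot a_i)^2+p\cdot a_i+p_0=0,\qquad i=1,\dots,m.\tag{14}$$

For example, a planar array with five microphones on a circle is not degenerate. Indeed, five such points lie on no other conic, and the quadratic part of (14) is not definite.

**Theorem 7.** *If the array is not degenerate, there is a constant $C\ge1$, depending only on the array, such that*

$$\omega^*(s)\le C\big(1+\|s\|^2/R^2\big)\qquad\text{for all }s\in\mathbb R^d.$$

*Hence, for $\omega\ge C$, the region $L_\omega$ lies between the balls about the centroid of radii $R\sqrt{\omega/C-1}$ and $R\rho(\omega)$. For $m\ge2d+2$, the degenerate arrays form a set of measure zero.*

*Proof.* See the appendix. $\square$

The next estimate holds at every noise level. With $\omega=1$ it applies to the mixed model itself.

**Theorem 8.** *Let $\omega>\omega^*=\omega^*(s)$, and let $\hat\delta$ be a data vector with $\|\hat\delta-\delta(s)\|_\infty\le\varepsilon$. Put $r_{\max}=\max_ir_i(s)$ and*

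$$K=\frac{r_{\max}}{R_0}\cdot\frac{\omega+\omega^*}{\omega-\omega^*}\cdot\max\Big\{\frac1\omega,\frac{2R}{\bar r(s)}\Big\}.$$

*Every optimal position $\hat s$ of (4) with data $\hat\delta$ satisfies*

$$\|\hat s-s\|\le3K(1+2\omega)\varepsilon .$$

*Proof.* See the appendix. $\square$

**Corollary 3.** *Let the array be nondegenerate and scaled so that $R=1$. Let $D\ge4$ and $\omega=4CD^2$, with $C$ from Theorem 7. For every source with $\|s\|\le D$ and every data error at most $\varepsilon$, model (4) gives*

$$\|\hat s-s\|\le\frac{216\,mC}{R_0}\,D^2\varepsilon .$$

*If $\varepsilon\le2/D$, every estimator has worst-case error at least $D^2\varepsilon/8$ over the same sources and data errors.*

*Proof.* See the appendix. $\square$

## V. Examples and applications

The examples use uncentred coordinates. Condition (10) then reads $(\bar a-a_i)\cdot g<r_i<(s-a_i)\cdot g$, where $\bar a$ is the centroid.

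**Example 1.** Take the array $(-1,0)$, $(1,0)$, $(0,-1)$ used in [1]. Formula (12) gives the following values.

| Source | $\sigma$ | $\Lambda$ | $N$ | $\omega^*$ |
|---|---|---|---|---|
| $(0.5,\,0.35)$ | $(0.425,\,0.925,\,-0.35)$ | $0.7153$ | $3.5902$ | $0.88$ |
| $(0.8,\,2.8)$ | $(1.5,\,2.3,\,-2.8)$ | $0.5762$ | $10.0191$ | $24.3$ |

This explains the success of the mixed model in [1, Table I] and its failure in [1, Table II]. Model (4) with $\omega=25$ recovers both sources.

**Example 2.** Take the array $(-9,0)$, $(1,0)$, $(0,-1)$, which violates the assumption $-c\ge|a+b|$. Let $s=(1/4,1/4)$. Then

$$\sigma=(0.1,\,1.15,\,-0.25),\qquad r=\tfrac14\big(\sqrt{1370},\sqrt{10},\sqrt{26}\big).$$

The two expressions in (13) are approximately $0.202$ and $-0.182$. So $\Psi>0$, but the mixed model does not recover the source.

**Example 3.** Take the array of Example 1 and $s=(0,5/12)$. Then $r=(13,13,17)/12$ and $\sigma=(17,17,-10)/24$. The first expression in (13) equals $19/48$, and the second is also positive. Hence $s$ is an interior point of the localizable region.

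Now add a microphone at $(1,-1)$. The centroid becomes $(1/4,-1/2)$, and $r_4=\sqrt{433}/12$. The vector $g=(0,11/4)$ solves (10), because

$$-\tfrac{11}8<r_1=r_2<\tfrac{55}{48},\qquad \tfrac{11}8<r_3<r_4<\tfrac{187}{48}.$$

The four-microphone model therefore fails at $s$.

Corollary 2 of [1] states that the interior of the union of the three-microphone regions is localizable for the whole array. This example shows that the statement is false when it is read as a claim about model (3) with all microphones. Corollary 1 above is a valid replacement.

## VI. Conclusion

We have determined the localizable region of the mixed SDP-SOCP relaxation for every array that spans $\mathbb R^d$, $d\ge2$. The region contains every output of the model and never extends beyond $1.133$ array radii from the centroid. The mixed model is a penalized SOCP with weight one. Raising the weight recovers every uniquely determined source at which the TDOA map has full rank. Our noise estimates are worst-case bounds, and the statistical efficiency of the weighted model remains to be studied.

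## Appendix

### Proof of Theorem 2

Suppose that $\omega<\omega^*(s)$, and choose an admissible $g$ satisfying (9). Lemma 2, with $t=\bar r$ and $\delta=\delta(s)$, shows that $s\notin L_\omega$.

Conversely, suppose that $s\notin L_\omega$. Some feasible point $(s+h,\bar r+\mu)$ has objective less than $\bar r^2$. After increasing $\mu$ slightly, we may also assume that

$$\|s+h-a_i\|<r_i+\mu\qquad\text{for all }i.$$

By (6), $\bar r\mu+\omega H(h,\mu)<0$. Hence $\mu<0$, and so every $r_i$ is positive. The Cauchy–Schwarz inequality gives

$$r_i^2+(s-a_i)\cdot h\le r_i\|s+h-a_i\|<r_i^2+r_i\mu .$$

Dividing $(s-a_i)\cdot h<r_i\mu$ by $\mu$ shows that $g=h/\mu$ is admissible. By (7), $H(h,\mu)=|\mu|\,\Gamma(x(s,g))$. Therefore $\omega\Gamma(x(s,g))<\bar r$, which gives $\omega<\omega^*(s)$. This proves the formula for $L_\omega$.

For $\omega=1$, admissibility and (9) together are (10). With Theorem 1, this proves that (a) and (b) are equivalent.

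If $s\in A$, then (b) and (c) both hold. Let $s\notin A$, and let $P$ be the polytope in (c). A solution of (10) satisfies

$$(a_i+r_iu_j)\cdot g>a_i\cdot g+r_i>0\qquad\text{for all }i,j,$$

so $0\notin P$.

Conversely, if $0\notin P$, choose $g$ with $(a_i+r_iu_j)\cdot g>0$ for all $i,j$. Averaging over $i$ gives $u_j\cdot g>0$ for all $j$. Scale $g$ so that $\min_ju_j\cdot g=1$. Taking $j$ to be a minimizer gives $a_i\cdot g+r_i>0$ for all $i$. Then $(1+\eta)g$ solves (10) for small $\eta>0$. $\square$

### Proof of Theorem 3

If $s\in\operatorname{conv}A$, then $\omega^*(s)=0$ and all terms in (11) are nonnegative. Assume from now on that $s\notin\operatorname{conv}A$, so that $S_1<0$.

The linear map $g\mapsto((s-a_i)\cdot g)_i$ is injective, because the array does not lie in a hyperplane. Its image lies in the $d$-dimensional space $\sigma^\perp$, and so equals that space. Consequently

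$$\kappa(s)=\min\{\Gamma(x):x\ge0,\ \sigma\cdot x=-\Lambda\}.$$

If $\Lambda\le0$, the constant vector with entries $-\Lambda$ is feasible, so $\omega^*(s)=\infty$. In this case (11) fails for $k=1$, as required.

Let $\Lambda>0$, and put $Q=\max_{1\le k\le d}(-S_k)/(m-k)>0$. Every nonempty $I\subset\{1,\dots,m\}$ satisfies

$$-\sum_{i\in I}\sigma_i\le Q(m-|I|).$$

For $|I|\le d$ this follows from the definition of $Q$, and for $|I|=m$ it reads $-1\le0$. Given $x\ge0$, apply it to $I=\{i:x_i>\theta\}$ and integrate over $0\le\theta<\max_ix_i$. This gives

$$-\sigma\cdot x\le mQ\,\Gamma(x).$$

Choose $k$ attaining $Q$. Equality holds for every positive multiple of the indicator vector of the $k$ smallest $\sigma_i$, and one such multiple has $\sigma\cdot x=-\Lambda$. Hence $\kappa(s)=\Lambda/(mQ)$. This is (12), and (11) follows from Theorem 2. $\square$

### Proof of Theorem 4

Let $(\hat s,\hat t)$ be optimal for the data $\delta$, and suppose that $\hat s\notin L_\omega$. By Theorem 2, some $g$ admissible at $\hat s$ satisfies (9) with $r=r(\hat s)$. Feasibility gives $\hat t+\delta_i\ge r_i$ and $\hat t\ge\bar r$. Since $0\le\omega\le1$,

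$$\hat t+\omega(\delta_i+a_i\cdot g)=(1-\omega)\hat t+\omega(\hat t+\delta_i+a_i\cdot g)\ge(1-\omega)\bar r+\omega(r_i+a_i\cdot g)>0.$$

This contradicts Lemma 2. Conversely, each point of $L_\omega$ is the output for its own exact data.

We next show that the output depends continuously on the data. Let $\delta^k\to\delta$. The point $(\hat s,\hat t+\|\delta^k-\delta\|_\infty)$ is feasible for $\delta^k$. So the limit superior of the optimal values for $\delta^k$ is at most the optimal value for $\delta$. The corresponding optimal solutions are bounded, because $\|s\|\le t\le\sqrt{F_\omega}$ on the feasible set. Each of their limit points is feasible and optimal for $\delta$, and so equals $(\hat s,\hat t)$ by Theorem 1.

Thus $L_\omega$ is the continuous image of the compact set of data vectors with $\|\delta\|_\infty\le2R$, and is compact. Let $T(s)$ be the output for the data $\delta(s)$. Then $T:\mathbb R^d\to L_\omega$ is continuous and fixes $L_\omega$ pointwise. The map $(s,\theta)\mapsto T(\theta s)$, $0\le\theta\le1$, contracts $L_\omega$ to a point. $\square$

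### Proof of Theorem 5

The threshold is invariant under scaling, so take $R=1$. Let $s=De$ with $\|e\|=1$ and $D>1$. Put $\gamma=D/\sqrt{D^2-1}$ and $p_i=a_i\cdot e\in[-1,1]$. We have $r_i^2\le D^2-2Dp_i+1$ and

$$D^2(D-p_i)^2-(D^2-1)(D^2-2Dp_i+1)=(Dp_i-1)^2\ge0 .$$

It follows that

$$D-p_i\le r_i\le\gamma(D-p_i).\tag{15}$$

*Upper bound.* By (15), the vector $g=\gamma e$ satisfies $x(s,g)\ge0$, and

$$r_i+a_i\cdot g\ge D+(\gamma-1)p_i\ge D+1-\gamma=\phi(D).$$

Since $s\notin A$, (7) gives $\kappa(s)\le\bar r-\phi(D)$. If $D>\rho(\omega)\ge\rho(1)$, then $\phi(D)>0$. By (2),

$$\frac{\kappa(s)}{\bar r}\le1-\frac{\phi(D)}{\sqrt{D^2+1}}=\frac1{W(D)}<\frac1\omega .$$

Hence $s\notin L_\omega$.

*Sharpness.* Let $e_1,\dots,e_d$ be the standard basis. Fix $D>1$, and put

$$s=De_1,\qquad q^\pm=D^{-1}e_1\pm\sqrt{1-D^{-2}}\,e_2 .$$

Take the $2d+2$ microphones $\pm e_1,\pm q^+,\pm q^-,\pm e_3,\dots,\pm e_d$. Allow $n\ge0$ further antipodal pairs of distinct unit vectors, chosen within distance $1/n$ of $\pm e_2$ when $n\ge1$. Each such array spans $\mathbb R^d$, has centroid $0$ and has radius $1$.

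Let $g$ be admissible at $s$. Both $q^+$ and $q^-$ have distance $\sqrt{D^2-1}$ from $s$. Adding their two admissibility inequalities gives

$$(D-D^{-1})\,g\cdot e_1>\sqrt{D^2-1},$$

that is, $g\cdot e_1>\gamma$. Formula (7) for the microphone $-e_1$ now gives $\Gamma(x(s,g))>\bar r-(D+1)+\gamma$. Therefore

$$\kappa(s)\ge\bar r-\phi(D).$$

For $n=0$ and $D=\rho(1)$, this says $\kappa(s)\ge\bar r$, so $s\in L_1$.

For general $\omega$, take any $D$ with $1<D<\rho(\omega)$, and let $n\to\infty$. Then $\bar r\to\sqrt{D^2+1}$, so $1-\phi(D)/\bar r\to1/W(D)>1/\omega$. Hence $s\in L_\omega$ for large $n$. $\square$

### Proof of Theorem 6

Since $s\notin A$, the linear program defining $\kappa(s)$ attains its value when that value is finite. So $\omega^*(s)=\infty$ if and only if there are $g$ and $\xi\ge0$ with

$$x_i(s,g)=\xi,\qquad i=1,\dots,m.\tag{16}$$

This is a focus–directrix equation of the kind used in [9]. We shall use the identity

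$$(r_i-\eta)^2-\|s-\eta g-a_i\|^2=2\eta\,x_i(s,g)-\eta^2(\|g\|^2-1).\tag{17}$$

The kernel of the Jacobian consists of the vectors $h$ for which $u_i\cdot h$ is independent of $i$.

Suppose that (16) holds with $\xi=0$. Then $u_i\cdot g=1$ for all $i$, which gives (i).

Suppose that (16) holds with $\xi>0$. Then $\|g\|>1$. Put $\eta_0=2\xi/(\|g\|^2-1)$. The right side of (17) is positive for $0<\eta<\eta_0$, while the left side is nonpositive at $\eta=r_i>0$. Hence $r_i\ge\eta_0$. Taking $\eta=\eta_0$ gives $r_i(s-\eta_0g)=r_i-\eta_0$ for all $i$, which is (ii).

Conversely, assume (i), and take $h\ne0$ in the kernel. The common value of the $u_i\cdot h$ is nonzero, since otherwise the array would lie in a hyperplane. Rescaling $h$ gives (16) with $\xi=0$.

Finally, assume (ii). Then $r_i(s')=r_i-\eta$ for all $i$, with $\eta>0$. Put $g=(s-s')/\eta$. The triangle inequality gives $\|g\|\ge1$. By (17), equation (16) holds with $\xi=\eta(\|g\|^2-1)/2\ge0$. $\square$

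### Proof of Theorem 7

We have $\omega^*=\bar r^2/(\bar r\kappa)$. By (2), it suffices to bound $\bar r(s)\kappa(s)$ away from zero.

Suppose that no such bound exists. Then there are points $s_k$ and vectors $g_k$, admissible at $s_k$, such that

$$\bar r_k\Gamma_k\to0,\qquad\text{where }\bar r_k=\bar r(s_k),\quad\Gamma_k=\Gamma(x(s_k,g_k)).$$

Since $\bar r_k\ge\|a_1-a_2\|/m$, we also have $\Gamma_k\to0$. Admissibility gives $\|g_k\|>1$, while (1) and (7) give $R_0\|g_k\|\le\Gamma_k+2R$. Passing to a subsequence, we may assume that $g_k\to g$ with $\|g\|\ge1$.

By (7), the numbers $z_{ik}=\bar r_k-a_i\cdot g_k-r_i(s_k)$, $i=1,\dots,m$, have sum $0$ and maximum $\Gamma_k$. So $|z_{ik}|\le m\Gamma_k$. Consider the polynomials

$$P_k(v)=\|v-s_k\|^2-(\bar r_k-v\cdot g_k)^2=\|v\|^2-(g_k\cdot v)^2+\ell_k(v),$$

where $\ell_k$ is affine. Since $r_i(s_k)\le m\bar r_k$,

$$P_k(a_i)=-2r_i(s_k)z_{ik}-z_{ik}^2\longrightarrow0 .$$

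Thus $\ell_k(a_i)$ converges for every $i$. The array affinely spans $\mathbb R^d$, so $\ell_k$ converges to an affine function. In the limit we obtain (14), a contradiction. The statement about balls now follows from Theorems 2 and 5.

For the last assertion, note that degeneracy is invariant under translation, so we may work with uncentred arrays in $\mathbb R^{md}$. Because $d\ge2$, the polynomial in (14) is never identically zero. For each value of the $2d+1$ parameters $(g,p,p_0)$, the arrays satisfying (14) therefore form an algebraic set of dimension at most $m(d-1)$. The degenerate arrays are contained in a projection of a semialgebraic set of dimension at most $2d+1+m(d-1)$. This is less than $md$ when $m\ge2d+2$, so they have measure zero. $\square$

### Proof of Theorem 8

Write $F,\pi$ for the objective and the gaps with the exact data $\delta=\delta(s)$. Write $\hat F,\hat\pi$ for those with the data $\hat\delta$. Let $(\hat s,\hat t)$ be optimal for $\hat\delta$, and put

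$$\eta=(1+2\omega)\varepsilon,\qquad h=\hat s-s,\qquad\mu=\hat t+\varepsilon-\bar r,\qquad H=H(h,\mu).$$

*Step 1: an upper bound on the noisy value.* The point $(s,\bar r+\varepsilon)$ is feasible for $\hat\delta$, and its gaps $\hat\pi_i$ lie in $[0,4\varepsilon(r_{\max}+\varepsilon)]$. Therefore

$$\hat t^2\le\hat F(\hat s,\hat t)\le(\bar r+\varepsilon)^2+4\omega\varepsilon(r_{\max}+\varepsilon)\le(r_{\max}+\eta)^2.\tag{18}$$

If $\eta\ge r_{\max}$, then $\|h\|\le\hat t+\bar r\le2r_{\max}+\eta\le3\eta$. Since $K\ge1$, the theorem follows in this case. Assume from now on that $\eta\le r_{\max}$.

*Step 2: transfer to the exact problem.* The point $(\hat s,\hat t+\varepsilon)=(s+h,\bar r+\mu)$ is feasible for $\delta$. With $\hat\beta_i=\hat t+\hat\delta_i$, we have $0\le\hat\beta_i\le r_i+\mu\le\hat\beta_i+2\varepsilon$. Hence

$$0\le\pi_i(\hat s,\hat t+\varepsilon)-\hat\pi_i(\hat s,\hat t)=(r_i+\mu)^2-\hat\beta_i^2\le4\varepsilon(r_{\max}+\mu).$$

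Also $(\hat t+\varepsilon)^2-\hat t^2=2\varepsilon(\bar r+\mu)-\varepsilon^2$. Subadditivity of $\Gamma$ and the middle inequality of (18) give

$$F(s+h,\bar r+\mu)\le\bar r^2+4\eta r_{\max}+4\omega\varepsilon^2+2\eta\mu .$$

Substitute (6), and use $2\eta\mu-\mu^2\le\eta^2$ and $4\omega\varepsilon^2\le\eta^2$. We obtain

$$\bar r\mu+\omega H\le2\eta r_{\max}+\eta^2\le3\eta r_{\max}.\tag{19}$$

*Step 3: use of the threshold.* By Theorem 2, $s\in L_{\omega^*}$. The points $(s+\theta h,\bar r+\theta\mu)$, $0\le\theta\le1$, are feasible for $\delta$. Applying (6) with weight $\omega^*$ and letting $\theta\to0$ gives $\bar r\mu+\omega^*H\ge0$. It follows that

$$(\omega-\omega^*)(\bar r|\mu|+\omega H)\le(\omega+\omega^*)(\bar r\mu+\omega H).\tag{20}$$

Indeed, this is clear for $\mu\ge0$. For $\mu<0$, the right side minus the left side is $2\omega(\bar r\mu+\omega^*H)$.

Finally, (1) and $|\delta_i|\le2R$ give

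$$R_0\|h\|\le H+2R|\mu|\le\max\Big\{\frac1\omega,\frac{2R}{\bar r}\Big\}(\bar r|\mu|+\omega H).$$

Combining this with (19) and (20) yields $\|h\|\le3K\eta$. $\square$

### Proof of Corollary 3

For $\|s\|\le D$, Theorem 7 gives $\omega^*(s)\le2CD^2=\omega/2$. Also $r_{\max}\le D+1\le\omega$ and $r_{\max}\le m\bar r$. Hence $K\le6m/R_0$. Since $1+2\omega\le12CD^2$, Theorem 8 gives the upper bound.

For the lower bound, fix a unit vector $e$ and let $D/2\le\tau\le D$. By (15),

$$1-\tau^{-2}\le\sqrt{1-\tau^{-2}}\le\frac{d}{d\tau}r_i(\tau e)\le1 .$$

So $|\frac d{d\tau}\delta_i(\tau e)|\le4/D^2$. If $\varepsilon\le2/D$, both $De$ and $(D-D^2\varepsilon/4)e$ lie on this segment, and their exact data differ by at most $\varepsilon$. The observation $\delta(De)$ is therefore possible for both sources. Any estimate based on it is at distance at least $D^2\varepsilon/8$ from one of them. $\square$
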